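# A short convergence proof for peak insertion and thresholding in spaces of measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov regularization with the total-variation norm of vector-valued Radon measures is considered, for Hilbert-space data and a forward operator which is the adjoint of a bounded linear map into the continuous functions vanishing at infinity. Bredies and Pikkarainen showed that their peak insertion and thresholding algorithm minimizes the functional with rate $\mathcal{O}(n^{-1})$ and converges subsequentially in the weak\* sense. A short proof of this theorem is given under the original assumptions. It is based on one quadratic identity and uses no auxiliary minimization problem, subdifferential calculus or Fenchel duality. The existence of a minimizer is obtained along the way.

**Keywords:** Vector-valued finite Radon measures, Tikhonov functional, generalized conditional gradient method, soft-thresholding, convergence rate.

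**AMS Subject Classification (2020):** 65J20, 46E27, 49M05.

## 1 Introduction

This note deals with the numerical solution of linear inverse problems $K^*\mu=f$ whose unknown is a measure. The data $f$ belong to a Hilbert space $H$, and $K:H\to\mathcal{C}_0(\Omega,\mathbb{R}^m)$ is linear and continuous. For $\alpha>0$, regularized solutions are defined by

$$\min_{\mu\in\mathcal{M}(\Omega,\mathbb{R}^m)} T_\alpha(\mu),\qquad T_\alpha(\mu)=\frac{\|K^*\mu-f\|^2}{2}+\alpha\|\mu\|_{\mathcal{M}}. \tag{1}$$

Bredies and Pikkarainen [6] proposed to solve (1) by alternately inserting a delta peak and soft-thresholding the peak heights. Their main theorem [6, Theorem 3] states that the functional values converge with rate $\mathcal{O}(n^{-1})$ and that the iterates converge subsequentially, in the weak\* sense, to minimizers. Our aim is to prove this theorem directly.

The insertion is a step of conditional gradient type [10, 5]. The obstacle in its analysis is that the partial linearization of (1) is in general unbounded from below. The usual remedy is an auxiliary problem. In [6], the penalty is modified to grow quadratically. One then shows that the minimizers are unchanged, that the new peak solves the modified linearized problem, that the modified functional decreases, and, by induction, that the iterates stay where both functionals agree. This involves subgradients in $\mathcal{M}(\Omega,\mathbb{R}^m)^*$, and the thresholding step is treated by Fenchel duality.

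Later analyses, which concern variants of the algorithm, work on a norm ball [2, 13, 11], with a lifted problem [8, 3], or with a penalty of superlinear growth [12]. Norm penalties are treated without modification in [14], but for an iteration with a different rule for the weight of the new atom. To apply the general theory to the algorithm of [6], one still needs the reduction described above and a separate argument for the thresholding.

We do not identify the algorithm as a conditional gradient method for any functional. Instead, we evaluate the numerator of its step size and see that it exceeds the error $T_\alpha(\mu)-\inf T_\alpha$ by at least a square. As a result, the insertion step does not increase $T_\alpha$ itself, at whichever measure it is applied. The auxiliary problem, the linearized problem and the induction all drop out, and no minimizer has to be known in advance. Insertion, thresholding and the passage to the limit are each read off from identity (3) below.

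Several ingredients are inherited. Bounding the error by a linearization gap goes back to Frank and Wolfe [10], and the final recursion is classical, see [9, 6]. The intermediate bound in (7) is the gap of the ball-constrained problem, see [13] and [11, Lemma 4.2]. The estimate in Lemma 2 is the standard one for iterative thresholding [7, 4, 6], derived here from the projection which defines the step.

The note is organized as follows. Section 2 fixes the setting and records the identity. Section 3 contains the algorithm and the complete convergence proof. Section 4, on which that proof does not depend, draws further consequences from the same estimates, and Section 5 gives a summary.

## 2 The Tikhonov functional in spaces of measures

Let $\Omega\neq\emptyset$ be a separable locally compact metric space. Let $|\cdot|$ be any norm on $\mathbb{R}^m$, $|\cdot|_*$ its dual norm and $|\cdot|_2$ the Euclidean norm. The space $\mathcal{C}_0(\Omega,\mathbb{R}^m)$ of continuous functions vanishing at infinity is normed by $\|w\|_\infty=\max_{x\in\Omega}|w(x)|_*$. The space $\mathcal{M}(\Omega,\mathbb{R}^m)$ of finite Radon measures is normed by the total variation with respect to $|\cdot|$. In particular, $\|\sum_j u_j\delta_{x_j}\|_{\mathcal{M}}=\sum_j|u_j|$ for distinct points $x_j$.

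We use two textbook facts (see [1, Theorems 1.54 and 1.59], where the Euclidean norm is taken).

- The space $\mathcal{M}(\Omega,\mathbb{R}^m)$ is the dual of $\mathcal{C}_0(\Omega,\mathbb{R}^m)$ under $\langle\mu,w\rangle=\int_\Omega w\cdot\mathrm{d}\mu$. Thus $\langle\mu,w\rangle\le\|\mu\|_{\mathcal{M}}\|w\|_\infty$, and the norm is weak\* lower semi-continuous.
- Bounded sequences in $\mathcal{M}(\Omega,\mathbb{R}^m)$ have weak\* convergent subsequences.

Throughout, $H$ is a real Hilbert space, $K:H\to\mathcal{C}_0(\Omega,\mathbb{R}^m)$ is linear and continuous, $f\in H$ and $\alpha>0$. For measures $\mu,\eta$ we write $r(\mu)=T_\alpha(\mu)-\inf T_\alpha$ and

$$w_\mu=K(f-K^*\mu),\qquad g_\mu(\eta)=\langle\eta-\mu,w_\mu\rangle+\alpha\|\mu\|_{\mathcal{M}}-\alpha\|\eta\|_{\mathcal{M}}. \tag{2}$$

The function $g_\mu$ is concave and weak\* upper semi-continuous, and $g_\mu(\mu)=0$. Expanding the squared norm of $f-K^*\eta=(f-K^*\mu)-K^*(\eta-\mu)$ gives

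$$T_\alpha(\mu)-T_\alpha(\eta)=g_\mu(\eta)-\frac{\|K^*(\eta-\mu)\|^2}{2}. \tag{3}$$

## 3 The minimization algorithm and its convergence

We assume $f\ne0$, since for $f=0$ every iterate is the unique minimizer $0$. The algorithm involves the quantities

$$M_0=\frac{\|f\|^2}{2\alpha},\qquad \varphi(t)=\begin{cases}\alpha t&\text{if }0\le t\le M_0,\\[2pt] \frac{\alpha}{2M_0}(t^2+M_0^2)&\text{if }t>M_0.\end{cases}$$

Observe that $T_\alpha(0)=\alpha M_0$ and $\varphi(t)\ge\alpha t$. Soft-thresholding at level $\beta>0$ is the map $\mathcal{S}_\beta(\xi)=\xi-\beta P_*(\xi/\beta)$, where $P_*$ is the Euclidean projection onto $\{|z|_*\le1\}$. Fix $C_{|\cdot|}$ such that $|u|\le C_{|\cdot|}|u|_2$ on $\mathbb{R}^m$.

**Algorithm 1** (Bredies and Pikkarainen [6]).

1. Choose $0<s_*<2/\|K^*\|^2$ and start from $\mu^0=0$, $n=0$.

2. Let $\mu^n$ consist of $J_n$ non-zero peaks at distinct points. Put $w^n=w_{\mu^n}$. Choose $x_*^n\in\Omega$ and $\sigma^n\in\mathbb{R}^m$ with $|\sigma^n|=1$ and $\sigma^n\cdot w^n(x_*^n)=\|w^n\|_\infty$.

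3. Put $\nu^n=0$ if $\|w^n\|_\infty\le\alpha$, and $\nu^n=\alpha^{-1}M_0\|w^n\|_\infty\,\sigma^n\delta_{x_*^n}$ otherwise.

4. Compute
$$G_n=\langle\nu^n-\mu^n,w^n\rangle+\alpha\|\mu^n\|_{\mathcal{M}}-\varphi(\|\nu^n\|_{\mathcal{M}}),\qquad D_n=\|K^*(\nu^n-\mu^n)\|^2$$
and $s_n=\min\{1,G_n/D_n\}$, where a quotient with denominator zero counts as $\infty$. If $s_n=0$, stop. Otherwise put $\mu^{n+1/2}=\mu^n+s_n(\nu^n-\mu^n)$.

5. Write $\mu^{n+1/2}=\sum_{j=1}^J u_j\delta_{x_j}$, where $x_1,\dots,x_J$ are the distinct points of $\operatorname{supp}\mu^n\cup\{x_*^n\}$, so that $J\le J_n+1$. With $\tau=s_*/\big(C_{|\cdot|}^2(J_n+1)\big)$, put
$$u_j^+=\mathcal{S}_{\alpha\tau}\big(u_j+\tau w_{\mu^{n+1/2}}(x_j)\big).$$

6. Put $\mu^{n+1}=\sum_{j=1}^J u_j^+\delta_{x_j}$, discard the vanishing peaks and return to Step 2 with $n+1$.

If the algorithm stops, we continue $\{\mu^n\}$ as a constant sequence. Step 2 allows any norming vector $\sigma^n$, so the particular selection made in [6] is covered. In Step 5, the coefficients being thresholded are those of $\mu^{n+1/2}$. This is the step analyzed in [6, Proposition 9 and Theorem 3], although the index is misprinted as $n$ in the listing there.

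We begin with the insertion of the peak.

**Lemma 1.** *Let Steps 2–4 be applied to an arbitrary measure $\mu^n$, and let $\lambda_n=\max\{1,\|w^n\|_\infty/\alpha\}$. Then*

$$G_n\ge r(\mu^n)+\frac{\alpha M_0}{2}(\lambda_n-1)^2, \tag{4}$$

*and $\mu^{n+1/2}=\mu^n+s_n(\nu^n-\mu^n)$ satisfies*

$$T_\alpha(\mu^n)-T_\alpha(\mu^{n+1/2})\ge\frac{s_nG_n}{2}\ge0. \tag{5}$$

*Proof.* We omit the index $n$. If $\lambda=1$, then $\nu=0$. If $\lambda>1$, then $\|\nu\|_{\mathcal{M}}=\lambda M_0$, $\langle\nu,w\rangle=\alpha M_0\lambda^2$ and $\varphi(\|\nu\|_{\mathcal{M}})=\frac12\alpha M_0(\lambda^2+1)$. Either way,

$$G=\alpha\|\mu\|_{\mathcal{M}}-\langle\mu,w\rangle+\frac{\alpha M_0}{2}(\lambda^2-1). \tag{6}$$

Any $\eta$ with $T_\alpha(\eta)\le T_\alpha(0)$ has $\|\eta\|_{\mathcal{M}}\le M_0$. Hence (3) and $\|w\|_\infty\le\alpha\lambda$ yield

$$T_\alpha(\mu)-T_\alpha(\eta)\le g_\mu(\eta)\le\alpha\|\mu\|_{\mathcal{M}}-\langle\mu,w\rangle+\alpha M_0(\lambda-1)=G-\frac{\alpha M_0}{2}(\lambda-1)^2. \tag{7}$$

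Taking the supremum over these $\eta$ gives (4).

In particular $G\ge0$, so $0\le s\le1$ and $sD\le G$. By concavity of $g_\mu$ and $\varphi(t)\ge\alpha t$, we have $g_\mu(\mu+s(\nu-\mu))\ge s\,g_\mu(\nu)\ge sG$. By (3), the functional therefore decreases by at least $sG-s^2D/2\ge sG/2$. □

By (4), the algorithm can only stop at a minimizer. Next, we apply the same identity to the thresholding.

**Lemma 2.** *Steps 5–6 give $T_\alpha(\mu^{n+1})\le T_\alpha(\mu^{n+1/2})$.*

*Proof.* Let $\mu=\mu^{n+1/2}$, $\xi_j=u_j+\tau w_\mu(x_j)$ and $z_j=P_*\big(\xi_j/(\alpha\tau)\big)$. Then $u_j^+=\xi_j-\alpha\tau z_j$, and

$$d_j:=u_j^+-u_j=\tau\big(w_\mu(x_j)-\alpha z_j\big).$$

The variational inequality of the projection reads $u_j^+\cdot(z-z_j)\le0$ for all $|z|_*\le1$. Thus $|u_j^+|=u_j^+\cdot z_j$, while $|u_j|\ge u_j\cdot z_j$. Inserting this into (2), we get

$$g_\mu(\mu^{n+1})\ge\sum_{j=1}^J d_j\cdot\big(w_\mu(x_j)-\alpha z_j\big)=\frac1\tau\sum_{j=1}^J|d_j|_2^2.$$

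On the other hand, by the Cauchy–Schwarz inequality and the choice of $\tau$,

$$\|K^*(\mu^{n+1}-\mu)\|^2\le\|K^*\|^2\Big(\sum_{j=1}^J|d_j|\Big)^2\le\|K^*\|^2C_{|\cdot|}^2J\sum_{j=1}^J|d_j|_2^2\le\frac2\tau\sum_{j=1}^J|d_j|_2^2.$$

So the right-hand side of (3) is non-negative for $\eta=\mu^{n+1}$. □

These two estimates suffice for the convergence theorem.

**Theorem 1** ([6, Theorem 3]). *In the setting of Section 2, there is a $C>0$ such that the iterates of Algorithm 1 satisfy $r(\mu^n)\le C/n$ for all $n\ge1$. Every subsequence of $\{\mu^n\}$ has a weak\* convergent subsequence, and every such limit minimizes $T_\alpha$. If $T_\alpha$ has only one minimizer, then $\{\mu^n\}$ converges to it in the weak\* sense.*

*Proof.* By Lemmas 1 and 2, $r_n=r(\mu^n)$ is non-increasing, so $T_\alpha(\mu^n)\le T_\alpha(0)$ and $\|\mu^n\|_{\mathcal{M}}\le M_0$. By their definitions, $w^n$, $\nu^n$ and $D_n$ are then bounded as well. Let $B>0$ be a common upper bound for all $r_n$ and $D_n$. Since $G_n\ge r_n$, we have $s_n\ge r_n/B$, and the two lemmas give

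$$r_n-r_{n+1}\ge\frac{r_n^2}{2B}\ge\frac{r_nr_{n+1}}{2B}. \tag{8}$$

If $r_N>0$, divide by $r_nr_{n+1}$ and sum over $0\le n<N$ to obtain $1/r_N\ge N/(2B)$. This is the rate, with $C=2B$.

Being bounded, every subsequence of $\{\mu^n\}$ has a weak\* convergent subsequence. If $\mu^{n_k}\rightharpoonup^*\mu^*$, then (3) and the upper semi-continuity of $g_{\mu^*}$ show

$$r(\mu^*)\le\limsup_{k\to\infty}\big(r_{n_k}+g_{\mu^*}(\mu^{n_k})\big)\le g_{\mu^*}(\mu^*)=0,$$

so $\mu^*$ is a minimizer. If it is the only one, every subsequence has a further subsequence with limit $\mu^*$, and hence $\mu^n\rightharpoonup^*\mu^*$. □

*Remark 1.* Steps 5–6 enter only through Lemma 2. They may therefore be omitted, or replaced by any operation on finite sums of peaks which does not increase $T_\alpha$. This covers the repeated thresholding, peak moving and peak merging suggested in [6, Section 4].

*Remark 2.* If $x_*^n$ already belongs to $\operatorname{supp}\mu^n$, one may also keep it as a separate entry in Step 5 and merge the two peaks after thresholding. In that case, replace $\|\mu^{n+1/2}\|_{\mathcal{M}}$ in both lemmas by the coefficient sum $(1-s_n)\|\mu^n\|_{\mathcal{M}}+s_n\|\nu^n\|_{\mathcal{M}}$. The concavity step in Lemma 1 becomes an equality, and Lemma 2 persists because $\|\mu^{n+1}\|_{\mathcal{M}}\le\sum_j|u_j^+|$. The theorem follows as before.

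## 4 Further properties

The proof of Theorem 1 discards the square in (4). Keeping it leads to an explicit constant. One more use of (3) shows, in addition, that the step size is never truncated before a minimizer is reached.

**Proposition 1.** *In the setting of Theorem 1, if $\mu^n$ is not a minimizer, then $s_n=G_n/D_n\le\frac12$. Moreover,*

$$r(\mu^n)\le\frac{10\,\|K^*\|^2M_0^2}{n}\qquad\text{for all }n\ge1.$$

*Proof.* Let $r_n>0$. Identity (3) with $\mu=\mu^n$ and $\eta=\nu^n$ can be written as

$$G_n-\frac{D_n}{2}=T_\alpha(\mu^n)-\Big(\frac{\|K^*\nu^n-f\|^2}{2}+\varphi(\|\nu^n\|_{\mathcal{M}})\Big).$$

The bracket equals $T_\alpha(0)$ if $\nu^n=0$. Otherwise it is at least $\varphi(\lambda_nM_0)\ge\alpha M_0=T_\alpha(0)$. As $T_\alpha(\mu^n)\le T_\alpha(0)$, we obtain $0<r_n\le G_n\le D_n/2$, which is the first claim.

Put $y=1+\lambda_n$, so that $D_n\le\|K^*\|^2M_0^2y^2$. From (4), $r_n\le\alpha M_0$ and $y^2/2+3\ge\sqrt6\,y$ it follows that

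$$G_n\ge r_n\Big(1+\frac{(y-2)^2}{2}\Big)\ge(\sqrt6-2)\,y\,r_n\ge\frac{y\,r_n}{\sqrt5}.$$

Lemmas 1 and 2 now give $r_n-r_{n+1}\ge G_n^2/(2D_n)\ge r_n^2/(10\|K^*\|^2M_0^2)$. Hence (8) holds with $B=5\|K^*\|^2M_0^2$, and we conclude as before. □

*Remark 3.* Since Lemma 1 applies to every measure, it also yields the optimality conditions for (1) when $f\neq0$. If $\mu$ is a minimizer, (5) forces $G=0$. Conversely, $G=0$ implies $r(\mu)=0$ by (4). By (4) and (6), $G=0$ is in turn equivalent to

$$\|w_\mu\|_\infty\le\alpha\qquad\text{and}\qquad\langle\mu,w_\mu\rangle=\alpha\|\mu\|_{\mathcal{M}}.$$

This is the integrated form of [6, Proposition 3], which is derived there from a Fenchel predual problem.

## 5 Summary and conclusions

In the setting of Section 2, the convergence of peak insertion and thresholding can be proved by working with the Tikhonov functional alone. Identity (3) gives the descent of the insertion step, the monotonicity of the thresholding step and the optimality of weak\* limits. The quadratic extension $\varphi$ enters only through the value (6) and the inequality $\varphi(t)\ge\alpha t$, and the only results quoted are the Riesz representation and weak\* sequential compactness. The same estimates provide the existence of minimizers, the optimality conditions and an explicit constant in the rate.
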